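# Alternating the Stress Removes the Efficiency–Robustness Trade-off in Step-Stress Life Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated life tests use few units, so a handful of defective units or wrong records can change their conclusions. Robust methods for step-stress models take the stress schedule as given and exchange efficiency for protection. This paper optimizes the schedule and the test together, over all randomized and adaptive plans, when each unit is an arbitrary outlier with probability $\varepsilon$. For the acceleration factor, the solution is to alternate between the extreme stresses and count the failures at the high one. This sign test has guaranteed level for every sample size $N$, every lifetime distribution and Type-I censoring. With enough cycles, its worst-case power is within $O(N^{-1/6})$ of the best attainable by any plan and test under exponential lifetimes, uniformly in $\varepsilon$, including $\varepsilon=0$. No plan with a bounded number of stress changes has this property. A related estimator is fully efficient and has the minimax bias $\log\{1/(1-2\varepsilon)\}$ for every $\varepsilon<1/2$. For general linear hypotheses and a fixed censoring time, we determine exactly how much contamination can be tolerated.

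## 1. Introduction

Accelerated life tests shorten the lives of reliable products by raising a stress such as voltage or temperature. In a step-stress test the stress changes during the experiment, and its effect is described by the cumulative exposure (CE) model (Nelson, 1980; Bagdonavičius, 1990). Extrapolation to normal conditions rests on the *acceleration factor*, the ratio of the lifetimes at two stresses. Classical planning minimizes the variance of the maximum likelihood estimator (MLE) for uncontaminated data; see Miller and Nelson (1983), Bai et al. (1989) and Han and Ng (2013).

The MLE is sensitive to outliers, and the density power divergence of Basu et al. (1998) has become a standard remedy in this field. Jaenada, Millán and Pardo (2026) use it to build Z-type and Rao-type tests for the exponential step-stress model under Type-I censoring. They seek tests that keep their level and power under contamination. Their null distributions are derived without contamination, and robustness is assessed by simulation. They leave open other lifetime distributions and the choice of the tuning parameter that trades efficiency for robustness.

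For a fixed experiment, this trade-off is well understood (Huber, 1964, 1965; Hampel et al., 1986; Rieder, 1994). Designs for robust estimators have been studied in regression by Müller (1997) and Hu and Wiens (2026). A life test offers more freedom than a regression design, because the schedule changes the shape of the distribution of each observation. To our knowledge, the limits of robust inference over all schedules have not been determined.

In this paper we determine them, and find that for the acceleration factor the trade-off can be removed. Suppose that two values of the factor have ratio $r^2$, and put $\gamma=(1-\varepsilon)\frac{r-1}{r+1}-\varepsilon$. Our main result, Theorem 5, states that the best worst-case power of any plan and any test of level $\alpha$ is
$$\Phi\big(2\gamma^+\sqrt N-z_\alpha\big)+O(N^{-1/6}),$$
uniformly in $r$ and $\varepsilon$. One plan and one statistic attain it. Only the critical value depends on $\varepsilon$.

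Several ingredients have precedents. Life tests with periodically changing failure rates go back at least to Srivastava (1975). Jaenada, Pardo and Prajapat (2026) give robust estimators under cyclic stress, but do not use the phase of the cycle in which a unit fails. Counting events inside exposure windows is the idea of the case-series method (Farrington, 1995), and Yohai and Zamar (2004) calibrate a sign test for contamination. What is new here is the converse over all plans, together with a plan that attains it.

Section 2 describes the model, and Section 3 introduces the test. Section 4 establishes its optimality. Section 5 treats estimation, and Section 6 general linear hypotheses. Section 7 gives a numerical illustration, and Section 8 concludes. The proofs are in the Appendix.

## 2. The Step-Stress Model under Contamination

There are $N$ units, and the stress may take any value in $[x_1,x_2]$. At stress $x$, a regular unit accumulates exposure at rate $\rho^{(x-x_1)/(x_2-x_1)}$, where $\rho>0$ is the acceleration factor. Unit $i$ fails when its exposure reaches a threshold $W_i>0$.

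In the *exponential model*, the $W_i$ are independent and exponential with mean $\lambda_1$. The mean life at constant stress $x$ then has the form $\exp(a_0+a_1x)$. Writing $\lambda_j$ for its value at $x_j$,
$$\rho=\lambda_1/\lambda_2=\exp\{-a_1(x_2-x_1)\}.$$
Hypotheses on $\rho$ are therefore hypotheses on $a_1$.

**Definition 1.** A *schedule* is a measurable map from time to $[x_1,x_2]\cup\{\text{off}\}$. A unit that is off accumulates no exposure. A *plan* assigns a future schedule to each surviving unit, at time zero and again after every failure. The assignment is a measurable function of an independent random seed and of the failures seen so far. The data are the seed and the failure times $T_i\in(0,\infty]$, where $T_i=\infty$ means that no failure is recorded.

This covers constant, step, ramp and cyclic stress, several chambers, and successive batches. Censoring of Type I, Type II or progressive type consists of switching units off.

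**Definition 2.** In an *$\varepsilon$-contamination*, each unit is an outlier with probability $\varepsilon\in[0,1)$, independently of the other units, the thresholds and the seed. The failure times of the outliers are arbitrary. A test has *robust level* $\alpha$ at a model if it rejects with probability at most $\alpha$ under every $\varepsilon$-contamination of that model. Its *robust power* is the infimum of the rejection probability over these contaminations.

Our tests allow the outliers to depend on all the other variables. Our impossibility results use only outliers that act independently and respond to their own past stress. For a fixed schedule, these form Huber's usual model $(1-\varepsilon)F+\varepsilon Q$.

We write $\Phi$ for the standard normal distribution function, $z_\alpha=\Phi^{-1}(1-\alpha)$ and $y^+=\max(y,0)$.

## 3. The Sign-type Test Statistic

Consider $H_0:\rho\le\rho_0$. Choose phase lengths $c_1,c_2>0$ and a number of cycles $K$, and put
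$$p=\frac{\rho c_2}{c_1+\rho c_2},\qquad p_0=\frac{\rho_0c_2}{c_1+\rho_0c_2},\qquad q_0=(1-\varepsilon)p_0+\varepsilon .$$

**Definition 3.** In the *alternating plan*, one chamber repeats a cycle made of time $c_1$ at $x_1$ and time $c_2$ at $x_2$. The units enter independently during the first cycle. With probability $p_0$ a unit enters at a uniform time in the high phase, and otherwise at a uniform time in the low phase. It is censored after time $\tau=K(c_1+c_2)$ on test.

Let $Y_i=1$ if unit $i$ fails at $x_2$, and $Y_i=0$ if it fails at $x_1$. If it is censored, let $Y_i$ be an independent Bernoulli$(p_0)$ variable taken from the seed. The *sign test* rejects when $\sum_iY_i>k_\alpha$, where $k_\alpha$ is the least integer such that $P\{\mathrm{Bin}(N,q_0)>k_\alpha\}\le\alpha$.

**Theorem 4.**

*(a) For all $N,c_1,c_2,K$, all $\rho\le\rho_0$ and all values of $W_1,\dots,W_N$, the sign test has robust level $\alpha$.*

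*(b) Suppose the thresholds are i.i.d., and let $\pi=P(Y_i=1)$ for a regular unit. The robust power is $P\{\mathrm{Bin}(N,(1-\varepsilon)\pi)>k_\alpha\}$. If the thresholds have a density of total variation $\|f\|$ on $\mathbb R$, and $\Lambda=c_1+\rho c_2$, then*
$$|\pi-p|\le\Lambda\|f\|+P(W_1>K\Lambda).\tag{1}$$

*(c) In the exponential model, put $A=c_1/\lambda_1$ and $B=c_2/\lambda_2$. Then $\pi=p_0+\kappa(p-p_0)$, where*
$$\kappa=\frac{2(1/A+1/B)\,(1-e^{-K(A+B)})}{\coth(A/2)+\coth(B/2)},\qquad 0\le1-\kappa\le e^{-K(A+B)}+\frac{AB}{12}.\tag{2}$$

*Proof.* See Appendix. ∎

Part (a) allows heterogeneous and dependent units. Exchanging the two phases gives a test of $\rho\ge\rho_0$ from the same data. This yields two-sided tests, including a test of $a_1=0$.

## 4. Optimality over All Stress Plans

Fix $\rho_1>\rho_0$ and define
$$r=\sqrt{\rho_1/\rho_0},\qquad\delta=\frac{r-1}{r+1},\qquad\gamma=(1-\varepsilon)\delta-\varepsilon .$$
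For any $\lambda>0$, let $\mathcal M_0$ and $\mathcal M_1$ be the exponential models with $(\lambda_1,\rho)=(\lambda,\rho_0)$ and $(\lambda_1,\rho)=(r\lambda,\rho_1)$.

**Theorem 5.** *For each $\alpha\in(0,1)$ there is a constant $C_\alpha$ such that the following hold for all $N$, $\varepsilon$, $\lambda$ and $\rho_0<\rho_1$.*

*(a) Under any plan, a test with robust level $\alpha$ at $\mathcal M_0$ has robust power at $\mathcal M_1$ at most*
$$\Phi\big(2\gamma^+\sqrt N-z_\alpha\big)+C_\alpha N^{-1/6}.$$
*If $\gamma\le0$, its robust power is at most $\alpha$.*

*(b) Let $\gamma>0$ and $c_2/c_1=(\rho_0\rho_1)^{-1/2}$. At every model with i.i.d. thresholds, $\rho\ge\rho_1$ and $|\pi-p|\le2N^{-2/3}$, the sign test has robust power at least*
$$\Phi\big(2\gamma\sqrt N-z_\alpha\big)-C_\alpha N^{-1/6}.$$

*Proof.* See Appendix. ∎

**Remark 6.** By (2), the condition in (b) holds in the exponential model if $AB\le N^{-2/3}$ and $K(A+B)\ge\log N$. On any compact set of parameters, $O(N^{1/3}\log N)$ cycles and a duration $O(\log N)$ suffice. By (1), the condition can also be met for lognormal lifetimes, and for Weibull or gamma lifetimes with shape at least one.

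The competitors in (a) may know $\varepsilon$, $\lambda$ and the exponential form. They may also adapt the stress and run without a time limit. Taking $\varepsilon=0$ shows that the sign test is asymptotically as powerful as the likelihood ratio test under the best plan.

### 4.1 Plans with a Bounded Number of Stress Changes

Repeated switching is necessary. Put $c(r)=r(r-1)e^{-2r-1}/64$.

**Theorem 7.** *Suppose that a plan changes the stress level of each unit at most $L$ times, and that*
$$\frac{\varepsilon}{1-\varepsilon}\ge\delta-\frac{c(r)}{(L+2)^2}.$$
*Then, for every $N$, each test with robust level $\alpha$ at $\mathcal M_0$ has robust power at most $\alpha$ at $\mathcal M_1$.*

*Proof.* See Appendix. ∎

For each $L$ there is thus an interval of contamination levels on which all such plans are powerless, while the robust power of the sign test tends to one. This includes the simple step-stress plan with any test and any tuning parameter. Since $c(r)/\delta$ has a positive limit as $r\to1$, the loss persists for small contamination and close hypotheses.

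## 5. Estimation of the Acceleration Factor

Split the units into $J=\lceil\log N\rceil$ pilot batches of size $\lfloor\sqrt N\rfloor$ and one final batch containing the rest. Start from a fixed guess $\hat\rho_0>0$. Run batch $j$ under the alternating plan with $\rho_0=c_1/c_2=\hat\rho_{j-1}$, cycle length $c_N$ and time on test $\tau_N$. If the batch has $n_j$ units and its $Y_i$ sum to $S_j$, set
$$\hat\rho_j=\hat\rho_{j-1}\,\frac{S_j+1}{n_j-S_j+1},\qquad\hat\rho=\hat\rho_{J+1}.$$
The procedure does not use $\varepsilon$. In this section, the outliers of a batch may depend on everything except later batches.

**Theorem 8.** *Let the thresholds be i.i.d. with a density of bounded variation. Suppose that $c_N$ and $P\{W_1>\min(1,\rho)\tau_N\}$ are $o(N^{-1/2})$.*

*(a) For each fixed $\varepsilon<1/2$, uniformly over contaminations,*
$$|\log(\hat\rho/\rho)|\le\log\frac1{1-2\varepsilon}+o_P(1).$$
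*Conversely, for any $N$, plan and estimator, there is an $\varepsilon$-contaminated exponential model under which the error is at least $\log\{1/(1-2\varepsilon)\}$ with probability at least $1/2$.*

*(b) If $\varepsilon=O(N^{-1/2})$, then*
$$\log(\hat\rho/\rho)=2Z_N/\sqrt N+b_N+o_P(N^{-1/2}),\qquad Z_N\xrightarrow{\mathcal L}\mathcal N(0,1),\quad|b_N|\le2\varepsilon .$$
*Hence, for $z>0$, the probabilities of overshooting and of undershooting $\log\rho$ by at least $2\varepsilon+2z/\sqrt N$ are each at most $\Phi(-z)+o(1)$. Conversely, for any plan and estimator, one of them is at least $\Phi(-z)-o(1)$ under some $\varepsilon$-contaminated exponential model.*

*Proof.* See Appendix. ∎

The criterion in (b) is that of Huber (1968). Without contamination, the asymptotic variance is $4/N$, the same as for the MLE under the best uncensored plan.

## 6. General Linear Hypotheses under Type-I Censoring

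We now consider hypotheses on $\boldsymbol m^\top\boldsymbol a$, where $\boldsymbol a=(a_0,a_1)^\top$, in the exponential model. An example is the log mean life at the operating stress. A *$\tau$-schedule* uses only the levels $x_1$ and $x_2$, has finitely many changes, and keeps the unit on test for at most a fixed time $\tau$. A *$\tau$-plan* uses only such schedules.

Let $\Delta_\tau(\boldsymbol a,\boldsymbol b)$ be the supremum, over $\tau$-schedules, of the total variation distance between the laws of one regular unit under $\boldsymbol a$ and $\boldsymbol b$. Let $h_j$ and $k_j$ be the hazards at $x_j$ under $\boldsymbol a$ and $\boldsymbol b$. Put
$$S_a(u)=e^{-h_1u_1-h_2u_2},\qquad S_b(u)=e^{-k_1u_1-k_2u_2},\qquad\mathcal T=\{v\in[0,\infty)^2:v_1+v_2\le\tau\}.$$

**Theorem 9.**

*(a) If $(h_1-k_1)(h_2-k_2)\ge0$, then $\Delta_\tau=\max_{v\in\mathcal T}|S_a(v)-S_b(v)|$. Otherwise, order the pair so that $k_1<h_1$ and $k_2>h_2$. Then*
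$$\Delta_\tau=\max_{v\in\mathcal T}\left\{\int_0^{v_2}(k_2S_b-h_2S_a)\big(\ell_v(y),y\big)\,dy+(S_b-S_a)^+(v)\right\},\tag{3}$$
*where $\ell_v(y)$ is the point of $[0,v_1]$ nearest to*
$$\frac{\log\{h_1h_2/(k_1k_2)\}+(k_2-h_2)y}{h_1-k_1}.\tag{4}$$
*The supremum is approached by schedules that hold the stress, then alternate periodically, then hold it again. Some of these stages may be empty.*

*(b) If $\Delta_\tau(\boldsymbol a,\boldsymbol b)\le\varepsilon/(1-\varepsilon)$, then for every $N$ and every $\tau$-plan, some $\varepsilon$-contaminations of $\boldsymbol a$ and $\boldsymbol b$ give the data the same law.*

*(c) Let $\mathcal K$ be a compact set of pairs on which $\Delta_\tau>\varepsilon/(1-\varepsilon)$. There are a non-adaptive $\tau$-plan, made of finitely many schedules as in (a), and a confidence set that never contains both members of a pair in $\mathcal K$. Under every $\varepsilon$-contamination, this set covers the true parameter with probability at least $1-Ce^{-cN}$, for constants $C,c>0$.*

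*Proof.* See Appendix. ∎

Two compact hypotheses can therefore be tested with vanishing errors if and only if $\Delta_\tau>\varepsilon/(1-\varepsilon)$ for every pair taken from them. Likewise, on a compact parameter set $\Theta$, the minimax asymptotic bias for $\boldsymbol m^\top\boldsymbol a$ over all $\tau$-plans is
$$B^*=\tfrac12\max\big\{|\boldsymbol m^\top(\boldsymbol a-\boldsymbol b)|:\ \boldsymbol a,\boldsymbol b\in\Theta,\ \Delta_\tau(\boldsymbol a,\boldsymbol b)\le\varepsilon/(1-\varepsilon)\big\}.$$
Part (b) gives the lower bound. For the upper bound, fix $\eta>0$ and apply (c) to the pairs with $|\boldsymbol m^\top(\boldsymbol a-\boldsymbol b)|\ge2B^*+\eta$. Then report the midrange of $\boldsymbol m^\top\boldsymbol a$ over the part of the confidence set lying in $\Theta$.

## 7. Numerical Illustration

The simulation design of Jaenada, Millán and Pardo (2026) has $x_1=1$, $x_2=2$, a stress change at time $9$ and censoring at $24.55$. It tests $a_1=-1.15$ against $a_1=-1.4$, so $r=e^{0.125}$ and $\delta=0.0624$.

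Compare their null value $\boldsymbol a=(3.65,-1.15)$ with $\boldsymbol b=(3.90,-1.40)$, which has the same $\lambda_1=12.18$. Under their schedule, the total variation distance is
$$e^{-9/12.18}\max_{s}\big(e^{-s/3.857}-e^{-s/3.004}\big)=0.0438 .$$
An alternating plan with four cycles and the same time on test has $c_1=4.80$ and $c_2=1.34$. Formula (2) gives $\kappa=0.951$ at $\boldsymbol b$, and the sign test is consistent there when $(1-\varepsilon)\kappa\delta>\varepsilon$. Lemma A2 below and Theorems 4 and 5 give the following values.

| Plan and test | Contamination tolerated as $N\to\infty$ |
|---|---|
| Their step-stress plan, any test, against $\boldsymbol b$ | at most 4.2% |
| Four cycles, sign test, against $\boldsymbol b$ | 5.6% |
| Any plan and test, least favorable $a_0$ | at most 5.9% |

Four cycles already come close to the limit.

## 8. Conclusions

For the acceleration factor, the conflict between efficiency and robustness comes from the stress schedule. Under alternation, a single count gives a finite-sample level guarantee for all lifetime distributions. It also gives asymptotically maximin power at every contamination level, with no tuning parameter in the statistic.

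The results have three limitations. First, they assume that the CE model remains valid under cycling, which excludes products damaged by the switching itself. Second, the converse is proved at the exponential model, so better tests may exist when another lifetime distribution is known to hold. Third, Theorem 5(b) requires a vanishing censored fraction. For a fixed censoring time, and for other linear hypotheses, Theorem 9 gives the exact boundary of testability, but the optimal power near that boundary remains open.

## 9. Appendix

Throughout, $I_i$ is the indicator that unit $i$ is an outlier, and $Y_i^0$ is the value that $Y_i$ would take if the unit were regular. Thus
$$(1-I_i)Y_i^0\le Y_i\le I_i+(1-I_i)Y_i^0.\tag{5}$$

### Proof of Theorem 4

(a) Measured in exposure, a cycle is a circle of length $\Lambda=c_1+\rho c_2$, with a high arc of length $\rho c_2$. The entry position has density $p_0/(\rho c_2)$ on the high arc. On the low arc its density is $(1-p_0)/c_1=p_0/(\rho_0c_2)$. For $\rho\le\rho_0$, the density is therefore at most $p_0/(\rho c_2)$ everywhere.

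A regular unit is censored exactly when $W_i>K\Lambda$, whatever its entry time. In that case $P(Y_i^0=1)=p_0$. Otherwise $Y_i^0=1$ exactly when the entry position lies in the high arc rotated by $-W_i$, which has probability at most $p_0$. Given the thresholds, the upper bounds in (5) are thus independent Bernoulli variables with means at most $q_0$.

(b) The lower bound in (5) is attained when every outlier fails at low stress. This gives the robust power. The density $\sum_kf(w+k\Lambda)$ of $W_1$ modulo $\Lambda$ differs from $1/\Lambda$ by at most $\|f\|$, as is seen by comparing a Riemann sum with its integral. Without censoring, the probability of failing at high stress is therefore within $\Lambda\|f\|$ of $p$. Censoring changes $\pi$ by at most $P(W_1>K\Lambda)$.

(c) Ignore censoring at first. From the start of a high phase, a unit fails at high stress with probability $(1-e^{-B})/(1-e^{-A-B})$. A unit entering uniformly in the low phase reaches that point with probability $(1-e^{-A})/A$. It therefore fails at high stress with probability $\Omega/A$, where
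$$\Omega=\frac{(1-e^{-A})(1-e^{-B})}{1-e^{-A-B}}=\frac2{\coth(A/2)+\coth(B/2)}.$$
Symmetrically, a unit entering in the high phase fails at low stress with probability $\Omega/B$. Since $p=B/(A+B)$, the probability of failing at high stress is
$$p_0+\Omega\{(1-p_0)/A-p_0/B\}=p_0+\Omega(1/A+1/B)(p-p_0).$$
By periodicity and lack of memory, censoring multiplies this by $1-e^{-K(A+B)}$. Censored units add $p_0e^{-K(A+B)}$ to $\pi$. This gives $\kappa$, and its bounds follow from $1/y\le\coth y\le1/y+y/3$. ∎

### Three lemmas

Let $\nu$ be Lebesgue measure on $(0,\infty)$ plus a unit atom at $\infty$. A measurable function $w(t|x)\ge0$ of a time and a schedule is *non-anticipating* if, for finite $t$, it depends only on the schedule up to time $t$. It is a *rule* if also $\int w(t|x)\,d\nu(t)=1$ for every schedule that the plan can use. A unit follows a rule by failing when $\int_0^tw$ reaches an independent uniform variable.

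Regular exponential units follow the rule given by their density, with the probability of no failure placed at $\infty$. We write $X_i$ for the realized schedule of unit $i$.

The first lemma handles adaptive plans. A related product bound appears in Lyu (2022).

**Lemma A1.** *Fix a plan, and let $\mathsf m$ be the product of the law of the seed and $\nu^N$. If the units follow rules $w_i$, the data have density $\prod_iw_i(T_i|X_i)$ with respect to $\mathsf m$. If the $w_i$ are only non-anticipating, with $\int w_i(\cdot|x)\,d\nu\le C_i$ for all $x$ and some $C_i>0$, then*
$$\int\prod_iw_i(T_i|X_i)\,d\mathsf m\le\prod_iC_i.\tag{6}$$

*Proof.* Put $G_i(t)=1-\int_0^tw_i$. Condition on the seed and on the history up to time $s$, where $s$ is zero or a failure time. The schedules are then fixed until the next failure. The uniform variables of the survivors are independent and uniform on their remaining ranges.

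The next failure is therefore that of unit $i$ at time $t$ with density
$$\frac{w_i(t)}{G_i(s)}\prod_{j\ne i}\frac{G_j(t)}{G_j(s)},$$
where the product runs over survivors. No further failure occurs with probability $\prod_jw_j(\infty)/G_j(s)$. These factors telescope over successive failures, which gives the density.

For (6), turn $w_i/C_i$ into a rule by adding the missing mass at $\infty$. This can only increase the product, and the new product integrates to one. ∎

Now let $f_0,f_1$ be the rules of two exponential models. Let $\mathrm{TV}(x)$ be their total variation distance under schedule $x$. The next lemma is a non-anticipating form of a standard two-point construction (Huber, 1965; Chen et al., 2018).

**Lemma A2.** *Suppose that $d>0$ and that $\mathrm{TV}(x)\le d$ for every schedule the plan can use. There are $\varepsilon$-contaminations of the two models under which the data have densities $\prod_ig_0(T_i|X_i)$ and $\prod_ig_1(T_i|X_i)$, for rules $g_0,g_1$ satisfying*
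$$g_1-g_0=\Big(1-\varepsilon-\frac\varepsilon d\Big)(f_1-f_0),\qquad g_0+g_1\ge(1-\varepsilon)(f_0+f_1)+\frac\varepsilon d|f_1-f_0|.\tag{7}$$
*In particular, the two laws coincide if $d=\varepsilon/(1-\varepsilon)$.*

*Proof.* Under model $j$, let the outliers follow the rule
$$w_j=(f_{1-j}-f_j)^+/d+\{1-\mathrm{TV}(x)/d\}\,\mathbf 1_{\{t=\infty\}}.$$
Put $g_j=(1-\varepsilon)f_j+\varepsilon w_j$, which satisfies (7). Apply Lemma A1 and average over the outlier indicators. ∎

**Lemma A3.** *Let $f_0,f_1$ belong to $\mathcal M_0,\mathcal M_1$. Put $\bar f=(f_0+f_1)/2$ and $U=|f_1-f_0|/(2\delta\bar f)$, with $0/0=0$. For every schedule,*
$$\mathrm{TV}(x)\le\delta,\qquad\int U^2\bar f\,d\nu\le1,\qquad\int U^4\bar f\,d\nu\le330 .$$
*If the schedule has at most $L$ changes of stress level, then $\mathrm{TV}(x)\le\delta-c(r)/(L+2)^2$.*

*Proof.* Let $\mu_0,\mu_1$ be the hazards along the schedule, and let $H_0,H_1$ be their integrals. The ratio $\mu_1/\mu_0$ equals $1/r$ at $x_1$ and $r$ at $x_2$, and it is monotone in the stress. Hence $\mu_0/r\le\mu_1\le r\mu_0$.

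*Total variation.* Let $E=\{f_1>f_0\}\subset(0,\infty]$, and define
$$u(t)=\int_{(0,t]\setminus E}\mu_1,\qquad v(t)=\int_{(0,t]\cap E}\mu_0 .$$
Then $H_0\le ru+v$ and $H_1\le u+rv$. If the monotone path $(u,v)$ has a finite endpoint, extend it by a ray. The ray goes in the $v$ direction if $\infty\in E$, and in the $u$ direction otherwise. It accounts for the atom at $\infty$. Integrating along the path,
$$P_0(E)\ge\int e^{-ru-v}dv,\qquad P_1(E^c)\ge\int e^{-u-rv}du=1-r\int e^{-u-rv}dv .$$

Regard $u$ as a function of $v$, with $u=\infty$ beyond the range of the path. Put $\varphi(w)=r-1+e^{-rw}-re^{-w}$. We obtain
$$\mathrm{TV}(x)\le\int_0^\infty\big(re^{-u-rv}-e^{-ru-v}\big)dv=\delta-\int_0^\infty e^{-(r+1)v}\varphi(u-v)\,dv.\tag{8}$$
Here $\varphi(0)=0$, and $\varphi'(w)=r(e^{-w}-e^{-rw})$ has the sign of $w$. So $\varphi\ge0$ and $\mathrm{TV}(x)\le\delta$.

*At most $L$ changes.* Delete the times at which the unit is off. On each stretch of constant stress, $f_1/f_0$ is monotone, so $E$ meets the stretch in one interval. As a function of $v$, $u$ thus takes at most $L+2$ finite values, counting the ray.

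It follows that $|u-v|\ge w_0=1/\{4(L+2)\}$ on a subset of $[0,1]$ of measure at least $1/2$. Since $|\varphi'(w)|\ge r(r-1)|w|e^{-r}$ for $|w|\le1$, we have $\varphi(\pm w_0)\ge r(r-1)e^{-r}w_0^2/2$. The last integral in (8) is therefore at least $c(r)/(L+2)^2$.

*Second moment.* The hazard bounds give $\sqrt{\mu_0\mu_1}\ge\sqrt{1-\delta^2}\,(\mu_0+\mu_1)/2$. Therefore
$$\int\sqrt{f_0f_1}\,d\nu=\int_0^\infty\sqrt{\mu_0\mu_1}\,e^{-(H_0+H_1)/2}dt+e^{-(H_0+H_1)(\infty)/2}\ge\sqrt{1-\delta^2}.$$
The left side equals $\int\sqrt{1-\delta^2U^2}\,\bar f\,d\nu$. Jensen's inequality gives $\int U^2\bar f\,d\nu\le1$.

*Fourth moment.* If $r\ge2$, then $U\le1/\delta\le3$ and the fourth moment is at most $9$. If $r<2$, then for either $j$,
$$\delta U\le\tfrac12|\log(f_1/f_0)|\le\tfrac12(r-1)(1+H_j)\le\tfrac32\delta(1+H_j).$$
Under $f_j$, the variable $H_j(T)$ is stochastically smaller than a standard exponential. The fourth moment is thus at most $65(3/2)^4<330$. ∎

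### Proof of Theorem 5

**(a)** If $\gamma\le0$, then $\delta\le\varepsilon/(1-\varepsilon)$. By Lemmas A2 and A3, the two models have contaminations with the same law, so the robust power is at most $\alpha$.

Assume now that $\gamma>0$, which implies $\varepsilon<1/2$, and put $s=\gamma\sqrt N$. The letter $C$ denotes absolute constants.

*Step 1: one unit.* Apply Lemma A2 with $d=\delta$. Put $\bar g=(g_0+g_1)/2$ and $D=(g_1-g_0)/(2\bar g)\in[-1,1]$. By (7),
$$|D|\bar g=\gamma U\bar f,\qquad\bar g\ge(1-\varepsilon+\varepsilon U)\bar f .$$
The function $y\mapsto y/(1-\varepsilon+\varepsilon\sqrt y)$ is increasing and concave, and it equals one at $y=1$. Jensen's inequality and Lemma A3 give, for every schedule,
$$\int D^2\bar g\,d\nu\le\gamma^2\int\frac{U^2\bar f\,d\nu}{1-\varepsilon+\varepsilon U}\le\gamma^2,\qquad\int D^4\bar g\,d\nu\le\frac{330\gamma^4}{(1-\varepsilon)^3}\le C\gamma^4.\tag{9}$$

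*Step 2: all units.* Let $\bar E$ denote expectation when all units follow $\bar g$. Put $D_j=D(T_j|X_j)$ and $V=\sum_jD_j^2$. Relative to this law, the two contaminated laws have densities $\prod_j(1-D_j)$ and $\prod_j(1+D_j)$.

For real $|z|\le1$, the function $\bar g(1+zD)$ is a rule. Hence
$$\bar E\prod_j(1+zD_j)=1.\tag{10}$$
The left side is a polynomial in $z$, so (10) holds for all complex $z$. By (6) and (9), for $\theta\ge0$,
$$\bar E\prod_j(1+\theta D_j^2)\le e^{\theta s^2},\qquad\bar ED_j^4\le C\gamma^4,\qquad\bar E|D_j|^3\le C\gamma^3.\tag{11}$$
The inequalities $y\le\log(1+y)+y^2/2$ and $\log y\le y$ give
$$\theta(V-s^2)^+\le e^{-\theta s^2}\prod_j(1+\theta D_j^2)+\frac{\theta^2}2\sum_jD_j^4 .$$
Taking expectations with $\theta=1/(\gamma^2\sqrt N)$ yields
$$\bar E(V-s^2)^+\le Cs^2N^{-1/2}.\tag{12}$$

*Step 3: comparison with a normal shift.* Put $\xi=(s^2-V)^+$, a function of the data. Give the experimenter one more observation, with conditional law $\mathcal N(-\sqrt\xi,1)$ under the null and $\mathcal N(\sqrt\xi,1)$ under the alternative. Every original test is still a test in this larger experiment.

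Let $\mathsf p_0,\mathsf p_1$ be the densities of the larger experiment. For real $t$, put $\omega=2t^2+1/2$ and
$$\psi(t)=\int\mathsf p_1^{1/2+it}\,\mathsf p_0^{1/2-it}=\bar E\Big[e^{-\omega\xi}\prod_j\beta_j\Big],\qquad\beta_j=(1+D_j)^{1/2+it}(1-D_j)^{1/2-it}.$$
For the pair $\mathcal N(-s,1)$, $\mathcal N(s,1)$, the same transform equals $e^{-\omega s^2}$.

Following the product device of McLeish (1974), put $\beta_j'=(1+2itD_j)e^{-\omega D_j^2}$. Both $\beta_j$ and $\beta_j'$ have modulus at most one. When $(1+|t|)|D_j|\le1/4$, both have logarithm
$$2itD_j-D_j^2/2+O\{(1+|t|)^3|D_j|^3\}.$$
Thus $|\beta_j-\beta_j'|\le C(1+|t|)^3|D_j|^3$ in all cases. By (11), replacing every $\beta_j$ by $\beta_j'$ changes $\psi(t)$ by at most $C(1+|t|)^3s^3N^{-1/2}$.

Since $V+\xi=s^2+(V-s^2)^+$, the expression after this replacement is
$$e^{-\omega s^2}\,\bar E\Big[e^{-\omega(V-s^2)^+}\prod_j(1+2itD_j)\Big].$$
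By (11) with $\theta=4t^2$, the product has $L^2$ norm at most $e^{2t^2s^2}\le e^{\omega s^2}$. Use (10), the Cauchy–Schwarz inequality and $(1-e^{-y})^2\le y$. They show that the last display differs from $e^{-\omega s^2}$ by at most $\{\omega\bar E(V-s^2)^+\}^{1/2}$. With (12) and $|\psi|\le1$, we conclude that
$$|\psi(t)-e^{-\omega s^2}|\le C\min\big\{1,\ (1+|t|)^3s^3N^{-1/2}+(1+|t|)sN^{-1/4}\big\}.$$
For $\eta>0$ we have
$$\int_1^\infty\min(1,y^3\eta^3)\,\frac{dy}{y^2}\le\frac32\eta,\qquad\int_1^\infty\min(1,y\eta)\,\frac{dy}{y^2}\le3\eta^{2/3}.$$
Therefore
$$\int_{\mathbb R}\frac{|\psi(t)-e^{-\omega s^2}|}{t^2+1/4}\,dt\le C(s+s^{2/3})N^{-1/6}.\tag{13}$$

*Step 4: power.* Fourier inversion of $e^{-|y|/2}$ gives, for $u,v\ge0$,
$$\min(u,v)=\frac1{2\pi}\int_{\mathbb R}\frac{u^{1/2+it}v^{1/2-it}}{t^2+1/4}\,dt.\tag{14}$$
Let $c=\exp(2sz_\alpha-2s^2)$, the Neyman–Pearson threshold of the normal pair. A test of size at most $\alpha$ and power $\Pi$ satisfies
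$$1-\Pi+c\alpha\ge\int\min(\mathsf p_1,c\,\mathsf p_0).$$
For the normal pair, the corresponding integral equals $1-\Phi(2s-z_\alpha)+c\alpha$. By (13) and (14), the two integrals differ by at most $C\sqrt c\,(s+s^{2/3})N^{-1/6}$. Hence
$$\Pi\le\Phi(2s-z_\alpha)+Ce^{sz_\alpha-s^2}(s+s^{2/3})N^{-1/6}.$$
The coefficient of $N^{-1/6}$ is bounded in $s$, which proves (a).

**(b)** Here $p_0=(1-\delta)/2$ and $p\ge(1+\delta)/2$. Thus
$$q_0=\frac{1-\gamma}2,\qquad(1-\varepsilon)\pi\ge q:=\frac{1+\gamma}2-2N^{-2/3}.$$
By enlarging $C_\alpha$ we may assume that $N$ is large. By Theorem 4, the robust power is at least $P\{\mathrm{Bin}(N,q)>k_\alpha\}$.

If $\gamma>1/2$, Chebyshev's inequality gives $k_\alpha\le Nq_0+C_\alpha\sqrt N$, and then power at least $1-C_\alpha/N$.

If $\gamma\le1/2$, put $\sigma^2=Nq_0(1-q_0)\in[3N/16,N/4]$. The Berry–Esseen theorem gives $k_\alpha\le Nq_0+z_\alpha\sigma+C_\alpha$. Therefore
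$$(Nq-k_\alpha)/\sigma\ge2\gamma\sqrt N-z_\alpha-C_\alpha N^{-1/6}.$$
The standard deviation of $\mathrm{Bin}(N,q)$ is $\sigma\{1+O(N^{-2/3})\}$, and $\sup_y|\Phi(y(1+h))-\Phi(y)|=O(|h|)$ as $h\to0$. A second application of the Berry–Esseen theorem completes the proof. ∎

### Proof of Theorem 7

By Lemma A3, every schedule that the plan can use has $\mathrm{TV}(x)\le\varepsilon/(1-\varepsilon)$. By Lemma A2, the two models have contaminations with the same law. ∎

### Proof of Theorem 8

(a) Put $R_j=\hat\rho_j/\rho$, $M_j=\max(R_j,1/R_j)$ and $\hat q_j=(S_j+1)/(n_j+2)$. Condition on the batches before $j$, and write $R=R_{j-1}$. Then $p=1/(1+R)$. By (1), $|\pi-p|=o(N^{-1/2})$ uniformly in $R$.

Let $\eta=N^{-1/5}$. By (5), Hoeffding's inequality and a union bound, with probability tending to one every batch satisfies
$$(1-\varepsilon)p-\eta\le\hat q_j\le(1-\varepsilon)p+\varepsilon+\eta .$$
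Since $R_j=R\hat q_j/(1-\hat q_j)$, this gives
$$R_j\le\frac{1+\varepsilon R+\eta(1+R)}{1-\varepsilon-\eta(1+1/R)}$$
whenever the denominator is positive. The same bound holds with $R_j$ and $R$ replaced by their reciprocals.

Put $M^*=1/(1-2\varepsilon)$. Uniformly for $M_{j-1}\le M_0+M^*+1$, we obtain
$$M_j-M^*\le\frac\varepsilon{1-\varepsilon}(M_{j-1}-M^*)+O(\eta).$$
The coefficient $\varepsilon/(1-\varepsilon)$ is less than one. For large $N$, induction therefore keeps every $M_j$ in the stated range. Since $J\to\infty$, both $M_J$ and $M_{J+1}$ are at most $M^*+o(1)$.

For the converse, assume $\varepsilon>0$ and take $r=1/(1-2\varepsilon)$, so that $\delta=\varepsilon/(1-\varepsilon)$. By Lemmas A2 and A3, two models whose values of $\log\rho$ differ by $2\log r$ give the data the same law. Every estimate is at distance at least $\log r$ from one of these values.

(b) The same recursion gives $R_J\to1$ in probability, so $p\to1/2$ in the final batch. Its size is $n\sim N$, and
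$$\hat q_{J+1}-p=\frac1n\sum_i(Y_i^0-\pi)+\frac1n\sum_iI_i(Y_i-Y_i^0)+o(N^{-1/2}).$$
By the central limit theorem, applied conditionally on the pilot batches, the first term is $Z_N/(2\sqrt N)$ with $Z_N$ asymptotically standard normal. The second term lies between $-n^{-1}\sum I_iY_i^0$ and $n^{-1}\sum I_i(1-Y_i^0)$. Each of these bounds has absolute value $\varepsilon/2+o_P(N^{-1/2})$. The expansion now follows from
$$\log R_{J+1}=\operatorname{logit}\hat q_{J+1}-\operatorname{logit}p=\{4+o_P(1)\}(\hat q_{J+1}-p).$$

For the converse, take $\log r=2\varepsilon+2z/\sqrt N$, so that $\gamma\sqrt N\to z$. Suppose that, along a subsequence, both worst-case probabilities are at most some $\alpha<\Phi(-z)$. The test that rejects when the estimate exceeds $r\rho_0$ then has robust level $\alpha$ at $\mathcal M_0$ and robust power at least $1-\alpha$ at $\mathcal M_1$. Theorem 5(a) gives $1-\alpha\le\Phi(2z-z_\alpha)$. This means $z_\alpha\le z$, which contradicts $\alpha<\Phi(-z)$. ∎

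### Proof of Theorem 9

(a) For a $\tau$-schedule, the total variation distance is $P_b(E)-P_a(E)$, where $E$ is a finite union of intervals, possibly together with $\infty$. Divide the time on test into finitely many segments of constant stress, each inside or outside $E$. Label a segment $1$ if it lies in $E$ and $0$ otherwise. Give survival a label in the same way.

Consider a segment of length $s$ at level $j$, with label $0$ and $k_j\ge h_j$. Let $S_a,S_b$ be the survival probabilities at its start. Let $p_a,p_b$ be the conditional probabilities of $E$ given survival to its end. From its start onward, the contribution to $P_b(E)-P_a(E)$ is
$$e^{-k_js}S_bp_b-e^{-h_js}S_ap_a\le\max(S_bp_b-S_ap_a,\,0).$$
We do at least as well either by deleting the segment or by stopping at its start with survival labeled $0$. Exchanging the models and the labels gives the same conclusion for a segment with label $1$ and $k_j\le h_j$.

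Each operation reduces the number of segments and the time on test. We may therefore assume that every segment with label $1$ has $k_j>h_j$, and that every segment with label $0$ has $k_j<h_j$.

If $(h_1-k_1)(h_2-k_2)\ge0$, all remaining segments have the same label. The value is then at most $|S_a(v)-S_b(v)|$, where $v$ records the total times at the two levels. A simple step-stress schedule attains this.

In the other case, the high-stress segments are exactly those labeled $1$. Let $u_1(y)\in[0,v_1]$ be the time spent at low stress when the time spent at high stress is $y$. With the best label for survival, the value is
$$\int_0^{v_2}(k_2S_b-h_2S_a)(u_1(y),y)\,dy+(S_b-S_a)^+(v).$$
The derivative of the integrand in $u_1$ is $h_1h_2S_a-k_1k_2S_b$. It is positive below (4) and negative above it, so $\ell_v(y)$ maximizes the integrand for each $y$. This proves that $\Delta_\tau$ is at most the right side of (3).

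The function $\ell_v$ is nondecreasing. Its graph, joined to $(0,0)$ and to $v$, consists of a segment parallel to an axis, a segment of the line (4), and another segment parallel to an axis. This is a most rapid approach path in the sense of Spence and Starrett (1975). Replace the middle segment by a staircase with equal steps. As the steps shrink, the value converges to the expression in (3), by continuity.

(b) For $\varepsilon>0$ this is Lemma A2 with $d=\varepsilon/(1-\varepsilon)$. For $\varepsilon=0$ the two models coincide.

(c) For each pair in $\mathcal K$, part (a) gives a schedule and an event $E$ with $(1-\varepsilon)|P_a(E)-P_b(E)|>\varepsilon$. These probabilities are continuous in the parameters. By compactness, there are $\eta>0$ and finitely many schedules and events $E_1,\dots,E_n$ such that every pair in $\mathcal K$ satisfies
$$(1-\varepsilon)|P_a(E_l)-P_b(E_l)|>\varepsilon+2\eta\quad\text{for some }l.\tag{15}$$
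Assign $\lfloor N/n\rfloor$ units to each schedule, and let $F_l$ be the observed frequency of $E_l$. Define the confidence set
$$\big\{\boldsymbol a:\ -\eta\le F_l-(1-\varepsilon)P_a(E_l)\le\varepsilon+\eta\ \text{ for all }l\big\}.$$
By (15), it cannot contain both members of a pair in $\mathcal K$. By Hoeffding's inequality and the analogue of (5) for the indicators of $E_l$, it misses the true parameter with probability at most $2n\exp(-2\eta^2\lfloor N/n\rfloor)$. ∎
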